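\documentclass{llncs}
\usepackage{amssymb}
\usepackage{amsmath}

\newtheorem{assumption}{Assumption}
\newtheorem{myremark}{Remark}

\newcommand{\regret}{\mathcal{R}}
\newcommand{\Bay}{\mathcal{B}}
\newcommand{\Full}{\mathcal{B}^{\mathrm{full}}}
\newcommand{\En}{\mathcal{E}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cZ}{\mathcal{Z}}
\newcommand{\ra}{\rightarrow}
\newcommand{\PP}[1]{\mathbb{P}\left[ #1 \right]}
\newcommand{\EE}[1]{\mathbb{E}\left[ #1 \right]}
\newcommand{\Ind}[1]{\mathbb{I}\left[ #1 \right]}
\newcommand{\htheta}{\widehat{\theta}}
\newcommand{\capa}{\operatorname{cap}}
\newcommand{\osc}{\operatorname{osc}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand\litem[1]{\item{\bfseries #1:}}

\begin{document}

\title{Bayesian Regret for Arbitrary Risk Measures \\ in Multi-Armed Bandits: \\ Two Moments Are Critical}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{Bayesian Regret for Arbitrary Risk Measures}
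\institute{}

\maketitle

\begin{abstract}
We determine, up to logarithmic factors, the optimal Bayesian regret of the stochastic multi-armed bandit in which arms are ranked by an arbitrary bounded measurable function of finitely many moments. Two moments turn out to be critical. Under a margin condition, the regret for a function of the mean and the variance is given by an $L^2$ modulus of continuity, and bandit feedback costs only a polylogarithmic factor over observing every arm. With three or more moments it can cost a polynomial factor, and we find the exact worst-case exponent.
\end{abstract}

\section{Introduction}\label{section:intro}

In a stochastic multi-armed bandit, a learner repeatedly selects one of $K$ unknown distributions (the arms) and observes a sample from it. In the risk-averse version, an arm is judged by a risk measure of its distribution instead of its mean, and the regret adds up the excess risk of the selected arms over $n$ steps. Since applications disagree on what risk is, one would like a theory that takes the risk measure as an input and returns the best possible regret.

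Zimin, Ibsen-Jensen and Chatterjee \cite{Zimin} started such a theory for risk measures of the form $f(\mu,\sigma^2)$, where $f$ is a general function of the mean and the variance. They proved logarithmic regret bounds when $f$ is continuous, and also when no arm lies on a discontinuity of $f$. They asked for lower bounds, for a treatment of functions that may be continuous nowhere, and for extensions to other classes of risk measures. Later work has matched upper and lower bounds under continuity assumptions: in the worst case for Lipschitz functionals \cite{Kock}, and asymptotically on a fixed instance for conditional value at risk \cite{Baudry} and for continuous functionals \cite{Chang}.

Neither of these two criteria measures well how much an irregular risk measure costs. The worst-case regret is linear as soon as $f$ has a discontinuity, since two indistinguishable arms can then have very different risks. A bound for a fixed instance may look much better than the problem is. For example, the bound of \cite{Zimin} contains the inverse squared distance of an arm to the discontinuities, which has infinite expectation for a random arm. We therefore study the regret averaged over the instance, that is, the Bayesian regret. When the risk is the mean, Lai \cite{Lai} showed that it is of order $\ln^2 n$. We ask what replaces this law for a general $f$.

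Two examples show what can happen. (1)~In the \emph{threshold variance} problem of \cite{Zimin}, the learner wants the best mean among the arms whose variance is below a given level. Almost every instance admits logarithmic regret, but the Bayesian regret is $\Theta(\sqrt n)$. It is of the same order if all arms are observed at every step. (2)~There is a function of the first three moments whose Bayesian regret is polylogarithmic if all arms are observed, and $\Omega(n^{1/4})$ under bandit feedback.

Our results concern a bounded measurable function $f$ of $d$ moments. (1)~For every such $f$, we give a formula that determines the optimal Bayesian regret up to logarithmic factors. No assumption on $f$ is needed. (2)~For $d\le 2$, under a margin condition on the values of $f$, the regret is $n$ times the squared $L^2$ modulus of continuity of a monotone rescaling of $f$ at distance $n^{-1/2}$, up to a factor $\ln^3 n$ that cannot be improved. Thus smoothness $\alpha\in(0,1]$ in $L^2$ corresponds to the regret exponent $1-\alpha$. The lower bound holds even if all arms are observed, so exploration is almost free. The upper bound is attained by applying optimism to a smoothed risk measure. (3)~For every $d\ge3$ this fails. The exponent remains $1-\alpha$ if all arms are observed, while under bandit feedback its worst value is exactly $(d-2\alpha)/(d+\alpha(d-2))$.

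\smallskip\noindent{\em Other related works.}
The papers \cite{Sani,Vakili,Cassel} apply the risk measure to the whole sequence of collected samples, which gives a different, non-additive regret. Bayesian regret bounds for the mean appear, after \cite{Lai}, in \cite{Russo,Atsidakou}. They rely on confidence intervals for the value of an arm, and for a general $f$ such intervals need not shrink. Testing irregular properties of a single distribution, without rates, is studied in \cite{Cover,Dembo}. The discounted Bayesian bandit is solved by the Gittins index \cite{Gittins}, which does not by itself say how large the regret is. Our first result is built on Whittle's formula \cite{Whittle} for the value of that problem. We also borrow confidence radii from \cite{Lai,MOSS}, the use of margin conditions from classification \cite{Tsybakov}, the averaged oscillation of a function from approximation theory \cite{Sendov}, and the random path method for resistances of grids \cite{Lyons}.

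\smallskip\noindent{\em Organization.} Section~\ref{section:problem} defines the model. Sections~\ref{section:arbitrary}, \ref{section:two} and \ref{section:three} state the three results. Section~\ref{section:discussion} discusses what remains open, and Section~\ref{section:proofs} contains the proofs.

\section{The problem}\label{section:problem}

Let $Q=[0,1]^d$, let $\|\cdot\|$ be the maximum norm, and let $B(x,r)=\{y\in Q:\|y-x\|<r\}$. There are $K\ge2$ arms. Arm $i$ has an unknown parameter $\theta_i\in Q$, and its successive pulls return independent samples $X_{i,1},X_{i,2},\dots$ from a distribution $\nu_{\theta_i}$. We assume throughout that the parameter can be learned at the usual rate, and not faster.

\begin{assumption}\label{assumption:model}
There is a constant $L\ge1$ such that
\begin{enumerate}
\item[(i)] $\mathrm{KL}(\nu_x,\nu_y)\le L\|x-y\|^2$ for all $x,y\in Q$;
\item[(ii)] for each $s\ge1$ there is an estimator $\htheta_s\in Q$, computed from $s$ samples, such that $\mathbb{P}_x[\|\htheta_s-x\|\ge r]\le Le^{-sr^2/L}$ for all $x\in Q$ and $r>0$.
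\end{enumerate}
\end{assumption}

In the main example $d=2$, and $x$ is the pair $(\mu,\sigma^2)$, rescaled from a closed rectangle inside $\{0<\sigma^2<\mu(1-\mu)\}$. Condition~(ii) then holds for any distributions on $[0,1]$ with these moments: apply Hoeffding's inequality to the first two empirical moments and project onto the rectangle. Condition~(i) holds, for instance, for the Beta distributions. It is used only in lower bounds. For the first $d$ moments, one can take distributions on $d+1$ fixed points with probabilities bounded away from zero.

The risk measure is a known Borel function $f:Q\ra[0,1]$. Let $i^\star$ be the first arm that minimizes $f(\theta_i)$, and let $\Delta_i=f(\theta_i)-f(\theta_{i^\star})$. The learner knows the horizon $n\ge4$. It pulls arm $a_t$ at step $t$, and $T_i(t)$ counts the pulls of arm $i$ up to step $t$. As in \cite{Zimin}, the regret is
\[
\regret_n=\sum_{t=1}^n f(\theta_{a_t})-n\cdot f(\theta_{i^\star})=\sum_{i=1}^K\Delta_iT_i(n)\enspace .
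\]
We draw $\theta_1,\dots,\theta_K$ independently and uniformly from $Q$, and we study
\[
\Bay_n=\inf_{\textrm{algorithms}}\EE{\regret_n}\enspace .
\]
The regret is nonnegative, so any other prior on $Q^K$ with a density between two positive constants changes $\Bay_n$ by at most a constant factor. We write $\Full_n$ for the same infimum when the learner sees a new sample of every arm after each step. Clearly $\Full_n\le\Bay_n$.

Throughout, $\theta$ is uniform on $Q$, $S(\lambda)=\PP{f(\theta)>\lambda}$, and $M$ is the minimum of $K-1$ independent copies of $f(\theta)$. So $M$ is distributed as the risk of the best competitor of a given arm. We put $J=\lfloor\log_4n\rfloor$ and $a_+=\max\{a,0\}$. The letters $c$ and $C$ denote positive constants that may change from line to line. They depend only on $K$, $d$, $L$ and the constant $\Gamma$ of Definition~\ref{definition:scale}. Constants hidden in asymptotic notation may also depend on $f$, and $\widetilde O$ hides powers of $\ln n$.

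\section{Our Results}\label{section:results}

We first treat all functions in all dimensions. We then show that the answer has a much simpler form when $d\le2$, and that this form is false when $d\ge3$.

\subsection{Arbitrary functions}\label{section:arbitrary}

Let $\cC_j$ be the family of closed cubes in $Q$ with side $2^{-j}$ and vertices in $2^{-j-1}\mathbb{Z}^d$. Almost every point lies in at most $2^d$ of them, and every subset of $Q$ of diameter at most $2^{-j-1}$ is contained in one of them.

Suppose that an arm is known to lie in $A\in\cC_j$ and competes with an arm of known risk $\lambda$. The learner can spend about $4^j$ pulls to locate it better, or abandon it for about $n$ steps. The cost per step of the cheaper option, at the worst resolution, is
\begin{equation}\label{eq:vn}
v_n(\lambda)=\max_{0\le j\le J}\sum_{A\in\cC_j}\min\left\{\frac{4^j}{n}\int_A(f-\lambda)_+\,,\ \int_A(\lambda-f)_+\right\}\enspace .
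\end{equation}
It remains to combine the different levels $\lambda$. For a Lipschitz function $w:[0,1]\ra[0,\infty)$ with $w(0)=w(1)=0$, let
\[
I(w)=\EE{w(M)}+\int_0^1w'(\lambda)^2\big(S(\lambda)+|w'(\lambda)|\big)^{K-2}\,d\lambda\enspace ,
\]
and let $\capa(v)$ be the infimum of $I(w)$ over all such $w\ge v$.

\begin{theorem}[All measurable functions]\label{theorem:all}
For every $d$ and every Borel function $f:Q\ra[0,1]$,
\[
c\cdot n\capa(v_n)\ \le\ \Bay_n\ \le\ C(\ln n)^{2K}\cdot n\capa(v_n)+C\enspace .
\]
In particular, $\Bay_n\ge c\cdot n\,\EE{v_n(M)}$.
\end{theorem}

The first term of $I$ is the cost of comparing one arm with known competitors. The second accounts for several arms being uncertain at once. For instance, if $f$ takes only the values $0$ and $1$, then $w(M)=0$ and only the second term is left.

\begin{myremark}\label{remark:general}
Theorem~\ref{theorem:all} extends to any measurable risk functional with values in $[0,1]$ and any prior under which the arms are independent and identically distributed, without Assumption~\ref{assumption:model}. Let $F$ be the risk of an arm, and let $\mathbb{E}_j$ denote expectation given its first $4^j-1$ samples. It suffices to replace the sum in (\ref{eq:vn}) by $\EE{\min\{4^jn^{-1}\mathbb{E}_j(F-\lambda)_+,\ \mathbb{E}_j(\lambda-F)_+\}}$.
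\end{myremark}

\subsection{Functions of the mean and the variance}\label{section:two}

For a Borel function $g:Q\ra[0,1]$ and a real $N\ge1$, define the \emph{energy}
\[
\En_N(g)=N^{1+d/2}\iint_{\|x-y\|\le N^{-1/2}}\big(g(x)-g(y)\big)^2\,dx\,dy\enspace .
\]
Up to constants, this is $N$ times the mean squared change of $g$ over a distance $N^{-1/2}$. It is classical that the energy is bounded exactly when $g$ is in the Sobolev space $H^1$, and that for $0<\alpha<1$ it is $O(N^{1-\alpha})$ exactly when $g$ is in the Besov space $B^\alpha_{2,\infty}$. We do not use these two facts.

Confusing two risks $a<b$ matters when a competitor lies between them. The following margin condition picks units in which the cost of this confusion is a square.

\begin{definition}\label{definition:scale}
Let $\psi:[0,1]\ra[0,1]$ be nondecreasing and let $\Gamma\ge1$. We call $\psi$ a \emph{lower scale} if, for all $a<b$ in $f(Q)$,
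\[
(\psi(b)-\psi(a))^2\le\Gamma\cdot\EE{\min\{M-a,\,b-M\}_+}\enspace ,
\]
and an \emph{upper scale} if, for all $a<b$ in $f(Q)$,
\[
(b-a)\cdot\PP{a\le M\le b}\le\Gamma\cdot(\psi(b)-\psi(a))^2\enspace .
\]
It is a \emph{scale} if it is both. We write $g=\psi\circ f$.
\end{definition}

\begin{lemma}\label{lemma:scale}
If $f(\theta)$ has a density on $[0,1]$ that lies between two positive constants, then $\psi(\lambda)=1-(1-\lambda)^{K/2}$ is a scale, with $\Gamma$ depending only on these constants and $K$.
\end{lemma}

For two arms this gives $g=f$. The condition concerns only the values of $f$, and it says nothing about how they are arranged in $Q$. Whenever $f(\theta)$ has no atoms, composing $f$ with the distribution function of $f(\theta)$ makes Lemma~\ref{lemma:scale} applicable and almost surely keeps the order of the arms.

In every dimension, the energy describes the problem in which no exploration is needed.

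\begin{lemma}[Observing all arms]\label{lemma:full}
For every $d$, if $\psi$ is a lower scale, then $\Full_n\ge c\,\En_n(g)$. If $\psi$ is an upper scale, then $\Full_n\le C(\ln n)^2(\En_n(g)+1)$.
\end{lemma}

We now turn to bandit feedback. Optimism applied to $f$ itself can fail, because every confidence region may contain a negligible set on which $f$ is very small. Our algorithm, $u$-LCB (Figure~\ref{fig:lcb}), is optimistic about a surrogate function $u$ instead. It uses the radii
\[
r_j=\kappa\,2^{-j}\sqrt{J-j+1}\quad(0\le j\le J),\qquad\kappa=\sqrt{L(d+2)\ln4}\enspace ,
\]
and the estimates $\htheta_{i,s}$ computed from the first $s$ samples of arm $i$.

\begin{figure}[h]
\centering
\fbox{
\begin{minipage}{.95\textwidth}
{\bfseries Parameters}: Horizon $n$, Borel function $u:Q\ra[0,1]$.\\
Pull each arm once. {\bfseries Then, at each step $t=K+1,\dots,n$:}
\begin{enumerate}
\item For each arm $i$, let $j=\lfloor\log_4T_i(t-1)\rfloor$ and $\mathrm{LCB}_i=\inf\{u(y):y\in B(\htheta_{i,4^j},r_j)\}$.
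\item Pull an arm with the smallest $\mathrm{LCB}_i$.
\end{enumerate}
\end{minipage}
}
\caption{The $u$-LCB algorithm}
\label{fig:lcb}
\end{figure}

Let $\osc_u(x,r)$ be the supremum minus the infimum of $u$ on $B(x,r)$.

\begin{lemma}[Regret of $u$-LCB]\label{lemma:lcb}
Let $\psi$ be an upper scale. Let $\omega$ be a nondecreasing function such that $\int_Q\osc_u(x,r)^2\,dx\le\omega(r)$ and $\omega(2r)\le2^{d+1}\omega(r)$ for all $r\ge2^{-J}$. Then $u$-LCB satisfies
\[
\EE{\regret_n}\le C\left(1+n\int_Q(g-u)^2+\sum_{j=0}^J4^j\omega(r_j)\right)\enspace .
\]
\end{lemma}

For $N\ge1$, partition $Q$ into $m^d$ equal cubic cells, where $m=\lceil2\sqrt N\rceil$. Let $g^{(N)}$ be the function that equals, on each cell, the average of $g$ over that cell. The next theorem is our main result.

\begin{theorem}[Two moments]\label{theorem:two}
Let $d\le2$ and let $\psi$ be a scale. Then
\[
c\,\En_n(g)\ \le\ \Full_n\ \le\ \Bay_n\ \le\ C(\ln n)^{d+1}\En_n(g)+C\enspace ,
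\]
and $u$-LCB with $u=g^{(n)}$ achieves the upper bound. For $d=2$ the factor $\ln^3n$ is necessary: for every large $n$ there is a continuous $f$, whose values have a density between $1/2$ and $2$, such that $\En_n(g)\le C$ for the scale of Lemma~\ref{lemma:scale} and $\Bay_n\ge c\ln^3n$.
\end{theorem}

\noindent{\bf Examples.} For concrete functions with $d=2$, Lemmas~\ref{lemma:full} and \ref{lemma:lcb} often give the exact order. We use that $\sum_j4^jr_j^p$ is $O(n^{1-p/2})$ for $0<p<2$ and $O(\ln^2n)$ for $p=2$.
\begin{enumerate}
\litem{Lipschitz functions} if $f(\theta)$ has a bounded density, the identity is an upper scale. Taking $u=f$ and $\omega(r)$ proportional to $r^2$ gives $\Bay_n=O(\ln^2n)$, the order found in \cite{Lai} for the mean.

\litem{Threshold variance} the risk is $\mu$ if $\sigma^2$ is below a threshold, and $1$ otherwise. Let the threshold cut the rectangle of moments in two, and let $\mu$ range over $[\mu_0,\mu_1]\subset(0,1)$. Then $M$ has an atom at $1$ and a density between two positive constants on $[\mu_0,\mu_1]$. So the identity is an upper scale and $\min\{\cdot,\mu_1\}$ is a lower scale. The function $\min\{f,\mu_1\}$ jumps by $\mu_1-\mu$ across a segment, so its energy is $\Omega(\sqrt n)$. Taking $u=f$ and $\omega(r)$ proportional to $r$ shows that $\Full_n$ and $\Bay_n$ are both $\Theta(\sqrt n)$.

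\litem{Fractal discontinuities} let the identity be an upper scale, and let $f$ be uniformly Lipschitz on the balls that avoid a certain set. If the $r$-neighbourhood of this set has area $O(r^{2-D})$, where $0<D<2$, then $u=f$ gives $\Bay_n=O(n^{D/2})$.

\litem{H\"older functions} for $0<\alpha<1$, let $f(x)=\frac14+\frac{x_1}{2}+W(x_2)$, where $W(y)=\eta\sum_{k\ge0}2^{-k\alpha}\cos(2^{k+1}\pi y)$ and $\eta>0$ is so small that $|W|\le\frac1{16}$. This function is $\alpha$-H\"older, and the identity is an upper scale. Clipping to $[\frac5{16},\frac{11}{16}]$ is a lower scale, and it does not change $f$ where $\frac14\le x_1\le\frac34$. By Parseval's identity, $\int_0^1(W(y+z)-W(y))^2dy=\Omega(|z|^{2\alpha})$ as $z\ra0$, so the energy is $\Omega(n^{1-\alpha})$. Hence $\Bay_n=\Theta(n^{1-\alpha})$. Every exponent in $(0,1)$ thus occurs for a continuous function, although each fixed instance has logarithmic regret by \cite{Zimin}.
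\end{enumerate}

\subsection{Functions of three or more moments}\label{section:three}

The following informal calculation explains the role of the dimension. Suppose that every cube of side $h$ contains a pocket of width $\rho\ll h$ in which the risk is low. A learner who observes all arms loses only when an arm is in or next to a pocket. This has probability about $(\rho/h)^d$ and takes about $\rho^{-2}$ steps to resolve. A bandit learner who does not want to miss the pockets must pull a typical bad arm about $h^{-2}$ times. The ratio of the second cost to the first is $(h/\rho)^{d-2}$, which is bounded only for $d\le2$. The next theorem shows that such pockets are the worst case.

\begin{theorem}[Three or more moments]\label{theorem:three}
Let $d\ge3$, $0<\alpha\le1$, and
\[
\gamma=\frac{d-2\alpha}{d+\alpha(d-2)}>1-\alpha\enspace .
\]
\begin{enumerate}
\item If $\psi$ is an upper scale and $\En_n(g)=\widetilde O(n^{1-\alpha})$, then $\Full_n=\widetilde O(n^{1-\alpha})$ and $\Bay_n=\widetilde O(n^\gamma)$.
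\item There is a function $f$, independent of $n$, whose values have a density between $1/2$ and $2$, such that $\En_n(g)=\widetilde O(n^{1-\alpha})$ for the scale of Lemma~\ref{lemma:scale} and $\Bay_n=\Omega(n^\gamma)$.
\end{enumerate}
\end{theorem}

The case $d=3$, $\alpha=1$ is the second example of Section~\ref{section:intro}.

\section{Conclusion and discussion}\label{section:discussion}

We gave upper and lower bounds on the Bayesian risk-averse regret that match up to logarithmic factors for every bounded measurable risk measure. For functions of the mean and the variance that have a scale, the regret is essentially the cost of estimating the risk. Starting from three moments, exploration has a polynomial cost of its own.

Several questions remain. We treated $K$ as a constant, and we do not expect the power $2K$ in Theorem~\ref{theorem:all} to be optimal. Theorem~\ref{theorem:two} shows that its own logarithmic gap cannot be removed from a bound proportional to the energy, so a formula that is exact up to constants has to use more information about $f$. For threshold variance we expect $\Bay_n/\sqrt n$ to converge to a weighted length of the discontinuity, but we have not proved this. Finally, Assumption~\ref{assumption:model}(i) keeps the moments away from the degenerate case of zero variance, where they can be estimated faster. Priors that reach this boundary should lead to a weighted energy.

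\section{Proofs}\label{section:proofs}

We use two standard facts \cite[Theorem 14.2 and Lemma 15.1]{Lattimore}. For probability measures $P,P'$ and an event $E$,
\begin{equation}\label{eq:BH}
P(E)+P'(E^c)\ge\tfrac12\exp(-\mathrm{KL}(P,P'))\enspace .
\end{equation}
If two bandit instances differ only in $\theta_1$, which equals $x$ and $y$ respectively, then the divergence between the laws of the histories is $\mathbb{E}_x[T_1(n)]\cdot\mathrm{KL}(\nu_x,\nu_y)$.

\begin{proof}[Theorem \ref{theorem:all}]
\emph{Step 1: discounting.} Let $\beta=1-1/n$, and let $\mathcal{D}$ be the infimum of $\EE{\sum_{t\ge1}\beta^{t-1}\Delta_{a_t}}$ over all algorithms. Since $\beta^{n-1}\ge1/e$, we have $\mathcal{D}\ge\Bay_n/e$. Restarting an algorithm for horizon $n$ every $n$ steps gives $\mathcal{D}\le\Bay_n/(1-\beta^n)\le2\Bay_n$. So it is enough to estimate $\mathcal{D}$.

The arms are independent, so the expected cost of a pull is the posterior mean of the risk given the samples of that arm alone. This is a discounted bandit with $K$ independent, identically distributed cost processes with values in $[0,1]$. For a single arm that can be abandoned for a constant cost $\lambda$ per step, the normalized optimal cost is
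\[
\phi(\lambda)=\inf_\tau\EE{(1-\beta^\tau)f(\theta)+\beta^\tau\lambda}\enspace ,
\]
where $\tau\in\{0,1,\dots,\infty\}$ ranges over the stopping times of its samples. The function $\phi$ is concave with slopes in $[0,1]$. Whittle's formula (\cite{Whittle}; see \cite{ElKaroui} for general filtrations), written for costs, states that
\[
\inf_{\textrm{algorithms}}(1-\beta)\,\EE{\sum_{t\ge1}\beta^{t-1}f(\theta_{a_t})}=\int_0^1\phi'(\lambda)^K\,d\lambda\enspace .
\]
Let $v(\lambda)=\phi(\lambda)-\EE{\min\{f(\theta),\lambda\}}$, that is,
\begin{equation}\label{eq:v}
v(\lambda)=\inf_\tau\EE{(1-\beta^\tau)(f(\theta)-\lambda)_++\beta^\tau(\lambda-f(\theta))_+}\enspace .
\end{equation}
Then $v$ is Lipschitz and $S+v'=\phi'$ almost everywhere. The choices $\tau=0$ and $\tau=\infty$ give $0\le v(\lambda)\le\min\{\lambda,1-\lambda\}$. Since $\EE{f(\theta_{i^\star})}=\int_0^1S^K$, we obtain
\[
\frac{\mathcal{D}}{n}=\Psi(v),\qquad\textrm{where}\quad\Psi(w)=\int_0^1\left[(S+w')_+^K-S^K\right]\enspace .
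\]

\emph{Step 2: $\Psi(v)$ is comparable to $\capa(v)$.} Let $w\ge v$ be Lipschitz with $w(0)=w(1)=0$. By convexity of $p\mapsto p_+^K$,
\[
\Psi(w)-\Psi(v)\ge K\int_0^1(\phi')^{K-1}(w-v)'\ge0\enspace .
\]
The last inequality holds because $(\phi')^{K-1}$ is nonnegative and nonincreasing, hence a mixture of indicators of intervals $[0,\lambda]$, and $\int_0^\lambda(w-v)'=(w-v)(\lambda)\ge0$.

Next, $\int_0^1S^{K-1}w'=\EE{w(M)}$, so $\Psi(w)=K\,\EE{w(M)}+\int_0^1H(S,w')$, where
\begin{align*}
H(a,p)&=(a+p)_+^K-a^K-Ka^{K-1}p\\
&=K(K-1)\,p^2\int_0^1(1-t)(a+tp)^{K-2}\,\Ind{a+tp>0}\,dt\enspace .
\end{align*}
For $a\ge0$ we always have $H(a,p)\le Cp^2(a+|p|)^{K-2}$. If also $a+p\ge0$, then $a+tp\ge(a+|p|)/4$ for $\frac14\le t\le\frac12$, and so $H(a,p)\ge cp^2(a+|p|)^{K-2}$. Since $S+v'\ge0$, it follows that $cI(v)\le\Psi(v)\le\Psi(w)\le CI(w)$. Taking the infimum over $w$ and using Step~1,
\begin{equation}\label{eq:capv}
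c\cdot n\capa(v)\le\Bay_n\le C\cdot n\capa(v)\enspace .
\end{equation}

\emph{Step 3: $v\ge cv_n$.} Fix $\tau$, $j\le J$ and $A\in\cC_j$, and let $s=\lfloor4^j/(8L)\rfloor$. By Pinsker's inequality, the laws of $s$ samples under any two parameters in $A$ are within total variation distance $1/4$. Therefore either $\mathbb{P}_x[\tau\le s]\ge1/4$ for all $x\in A$, or $\mathbb{P}_x[\tau>s]\ge1/4$ for all $x\in A$. If $\tau\le s$, then $\beta^\tau\ge\beta^n\ge1/4$. If $\tau>s$, then $1-\beta^\tau\ge1-e^{-4^j/(8Ln)}\ge4^j/(16Ln)$. In both cases the event $\theta\in A$ contributes to the expectation in (\ref{eq:v}) at least $c$ times the term of $A$ in (\ref{eq:vn}). Summing over $A\in\cC_j$ counts almost every point at most $2^d$ times, which proves the claim.

\emph{Step 4: $v\le C(\ln n)^2v_n+w_0$, where $w_0(\lambda)=\min\{\lambda,1-\lambda,1/n\}$.} Fix $\lambda$. Call $A\in\cC_j$ \emph{promising} if its minimum in (\ref{eq:vn}) is attained by the first expression. Let $s_0=0$ and $A_0=Q$. For $1\le j\le J$, let $s_j=\lceil C_04^j\ln n\rceil$, and let $A_j$ be the first cube of $\cC_j$ that contains $B(\htheta_{s_j},2^{-j-2})$. If the constant $C_0$ is large enough, then with probability at least $1-1/n$ we have $\theta\in A_j$ for all $j$.

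Let $\tau=s_j$ for the first $j$ such that $A_j$ is not promising, and let $\tau=\infty$ if there is none. If $\tau=s_{j+1}$, then $A_j$ is promising and $1-\beta^\tau\le s_{j+1}/n$. If $\tau=\infty$, then $A_J$ is promising and $1\le4^{J+1}/n$. So, whenever $\theta\in A_j$ for all $j$,
\[
1-\beta^\tau\le C\ln n\sum_{j=0}^J\sum_{\substack{A\in\cC_j\\\textrm{promising}}}\frac{4^j}{n}\,\Ind{\theta\in A},\qquad
\beta^\tau\le\sum_{j=0}^J\sum_{\substack{A\in\cC_j\\\textrm{not promising}}}\Ind{\theta\in A}\enspace .
\]
Inserting this into (\ref{eq:v}) gives $v\le C(J+1)(\ln n)v_n+1/n$. The claim follows because also $v(\lambda)\le\min\{\lambda,1-\lambda\}$.

Finally, $I(tw)\le t^KI(w)$ for $t\ge1$, $I(w+w_0)\le2^K(I(w)+I(w_0))$, and $I(w_0)\le C/n$. So Steps~3 and~4 give
\[
c\capa(v_n)\le\capa(v)\le C(\ln n)^{2K}\capa(v_n)+C/n\enspace ,
\]
and (\ref{eq:capv}) completes the proof.\qed
\end{proof}

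\begin{proof}[Remark \ref{remark:general}]
Steps~1 and~2 did not use Assumption~\ref{assumption:model}. For Step~3, the event $\tau<4^j$ is determined by the first $4^j-1$ samples. On this event $\beta^\tau\ge1/4$, and on its complement $1-\beta^\tau\ge4^j/(2n)$. Conditioning on these samples gives $v\ge v_n/4$. For Step~4, stop at the first time $4^j-1$, $j\le J$, at which the second expression in the minimum is the smaller one, and never stop if there is none. The same argument as before gives $v\le4(J+1)v_n$.\qed
\end{proof}

\begin{proof}[Lemma \ref{lemma:scale}]
The function $S(\lambda)$ is comparable to $1-\lambda$. So both the density of $M$ and $\psi'(\lambda)^2$ are comparable to $(1-\lambda)^{K-2}$. We have $1-\lambda\le1-a$ on $[a,b]$, and $1-\lambda\ge(1-a)/2$ on the left half of $[a,b]$. Hence all three quantities in Definition~\ref{definition:scale} are comparable to $(b-a)^2(1-a)^{K-2}$.\qed
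\end{proof}

The next lemma turns estimation errors into regret.

\begin{lemma}\label{lemma:margin}
Let $\psi$ be an upper scale. Suppose that the triples $(\theta_i,Y_i,Z_i)$, $i=1,\dots,K$, are independent and identically distributed, with $Y_i,Z_i\ge0$. Then
\[
\sum_{i=1}^K\EE{\Delta_i\,\Ind{g(\theta_i)-g(\theta_{i^\star})\le Y_i+Z_{i^\star}}}\le C\,\EE{Y_1^2+Z_1^2}\enspace .
\]
\end{lemma}

\begin{proof}
Let $M_i=\min_{k\ne i}f(\theta_k)$. It has the law of $M$ and is independent of the $i$-th triple. On the event in the lemma, $g(\theta_i)-g(\theta_{i^\star})$ is at most $2Y_i$ or at most $2Z_{i^\star}$.

For the first case, condition on the $i$-th triple and put $b=f(\theta_i)$. If $\Delta_i>0$, then $\Delta_i=b-M_i$, and $M_i$ lies in the set $U$ of those $a\in f(Q)$ with $a<b$ and $\psi(b)-\psi(a)\le2Y_i$. For every $a\in U$, conditionally,
\[
\EE{(b-M_i)\,\Ind{a\le M_i<b}}\le(b-a)\,\PP{a\le M\le b}\le4\Gamma Y_i^2\enspace .
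\]
Take $a=\min U$ if it exists, and otherwise let $a$ decrease to $\inf U$. This bounds the contribution of the first case by $4\Gamma\,\EE{Y_1^2}$ for each $i$.

For the second case, fix $k\ne i$, condition on the $k$-th triple, and put $a=f(\theta_k)$. Let $b\in f(Q)$ satisfy $b>a$ and $\psi(b)-\psi(a)\le2Z_k$. If $i^\star=k$ and $f(\theta_i)\le b$, then $a\le M_k\le b$. So, conditionally,
\[
\EE{\Delta_i\,\Ind{i^\star=k,\ f(\theta_i)\le b}}\le(b-a)\,\PP{a\le M\le b}\le4\Gamma Z_k^2\enspace .
\]
Pass to the supremum of such $b$ in the same way, and sum over $i$ and $k$.\qed
\end{proof}

\begin{proof}[Lemma \ref{lemma:full}]
\emph{Lower bound.} Fix an algorithm and a step $t\le n$, and let $\delta(x)=\EE{\Delta_{a_t}\mid\theta_1=x}$. Let $\|x-y\|\le n^{-1/2}$ and $f(y)<f(x)$. Condition on $\theta_2,\dots,\theta_K$, whose smallest risk is $M$. If $\theta_1=x$, pulling arm~1 costs $(f(x)-M)_+$. If $\theta_1=y$, pulling any other arm costs at least $(M-f(y))_+$. The divergence between the two laws of the observations is at most $nL\|x-y\|^2\le L$. So (\ref{eq:BH}) gives
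\[
\delta(x)+\delta(y)\ge\tfrac12e^{-L}\,\EE{\min\{f(x)-M,\,M-f(y)\}_+}\ge c\,(g(x)-g(y))^2\enspace .
\]
Integrating over all pairs with $\|x-y\|\le n^{-1/2}$ yields $n^{-d/2}\int_Q\delta\ge c\,n^{-1-d/2}\En_n(g)$. Summing over $t$ proves the bound.

\emph{Upper bound.} We first check that
\begin{equation}\label{eq:monotone}
\En_N(g)\le2^{d+2}\En_n(g)\qquad\textrm{for }1\le N\le n\enspace .
\end{equation}
Let $V(z)$ be the integral of $(g(x+z)-g(x))^2$ over those $x$ for which $x,x+z\in Q$. Splitting $z$ into $k$ equal steps gives $V(z)\le k^2V(z/k)$. With $k=\lceil\sqrt{n/N}\rceil\le2\sqrt{n/N}$,
\[
\En_N(g)=N^{1+d/2}\int_{\|z\|\le N^{-1/2}}V\le N^{1+d/2}k^{d+2}\int_{\|z\|\le n^{-1/2}}V\le2^{d+2}\En_n(g)\enspace .
\]

Suppose that each arm has $t\ge C_0\ln n$ samples, and let $N=t/(C_0\ln n)$ and $m=\lceil2\sqrt N\rceil\le3\sqrt N$. Pull an arm that minimizes $g^{(N)}(\htheta_{i,t})$, and put $Y_i=|g^{(N)}(\htheta_{i,t})-g(\theta_i)|$. For $C_0$ large enough, $\|\htheta_{i,t}-\theta_i\|<1/m$ with probability at least $1-1/n$. In that case the whole cell of $\htheta_{i,t}$ is within distance $2/m\le N^{-1/2}$ of $\theta_i$, and by Jensen's inequality
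\[
Y_i^2\le m^d\int_{\|y-\theta_i\|\le N^{-1/2}}(g(y)-g(\theta_i))^2\,dy\enspace .
\]
Hence $\EE{Y_i^2}\le C\En_N(g)/N+1/n$. The pulled arm $i$ satisfies $g(\theta_i)-g(\theta_{i^\star})\le Y_i+Y_{i^\star}$. By Lemma~\ref{lemma:margin} and (\ref{eq:monotone}), the expected regret of this step is at most $C\En_n(g)(\ln n)/t+C/n$. Each earlier step costs at most $1$, and summing over $t$ completes the proof.\qed
\end{proof}

\begin{proof}[Lemma \ref{lemma:lcb}]
Define
\[
R_i=2^{-J}+\max_{0\le j\le J}\big(\|\htheta_{i,4^j}-\theta_i\|-r_j\big)_+\enspace .
\]
For $l\ge1$, Assumption~\ref{assumption:model}(ii), the choice of $\kappa$, and the inequality $e^{-z}\le Cz^{-(d+1)}$ give, with $k=J-j$,
\[
\PP{R_i>2^{l-J}\mid\theta_i}\le\sum_{k=0}^JL\,4^{-(d+2)k}\exp\left(-4^{l-1-k}/L\right)\le C\,4^{-(d+1)l}\enspace .
\]
Splitting according to the dyadic size of $R_i$ and using $\omega(2r)\le2^{d+1}\omega(r)$, we get
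\begin{equation}\label{eq:oscR}
\EE{\osc_u(\theta_i,2R_i)^2}\le C\sum_{l\ge0}4^{-(d+1)l}\,\omega(2^{l+2-J})\le C\,\omega(2^{-J})\le C\,\omega(r_j)
\end{equation}
for every $j\le J$.

The ball $B(\htheta_{i,4^j},r_j)$ meets $B(\theta_i,R_i)$. It is contained in $B(\theta_i,2r_j+R_i)$, and $2r_j+R_i\le\max\{4r_j,2R_i\}$. Put
\[
Z_i=|g(\theta_i)-u(\theta_i)|+\osc_u(\theta_i,2R_i),\qquad Y_{i,j}=Z_i+\osc_u(\theta_i,4r_j)\enspace .
\]
Then, while $4^j\le T_i(t-1)<4^{j+1}$,
\[
g(\theta_i)-Y_{i,j}\le\mathrm{LCB}_i\le g(\theta_i)+Z_i\enspace .
\]
Arm $i$ is pulled at most $3\cdot4^j$ times in this range. Each such pull requires $\mathrm{LCB}_i\le\mathrm{LCB}_{i^\star}$, and hence $g(\theta_i)-g(\theta_{i^\star})\le Y_{i,j}+Z_{i^\star}$. The variables $Y_{i,j}$ and $Z_i$ depend only on $\theta_i$ and the sequence $X_{i,1},X_{i,2},\dots$, so Lemma~\ref{lemma:margin} applies for each $j$. Together with (\ref{eq:oscR}), it gives
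\[
\EE{\regret_n}\le K+C\sum_{j=0}^J4^j\left(\int_Q(g-u)^2+\omega(r_j)\right)\enspace .
\]
Since $\sum_{j\le J}4^j\le2n$, the lemma follows.\qed
\end{proof}

The dimension enters through the following estimate.

\begin{lemma}\label{lemma:smooth}
Let $N\ge1$ and $u=g^{(N)}$. Then $\int_Q(g-u)^2\le C\En_N(g)/N$, and for all $r\ge N^{-1/2}$,
\[
\int_Q\osc_u(x,r)^2\,dx\le C\,\En_N(g)\cdot\begin{cases}
r^2&\mbox{ if $d=1$;}\\
r^2\ln(2N)&\mbox{ if $d=2$;}\\
r^dN^{d/2-1}&\mbox{ if $d\ge3$}\enspace .
\end{cases}
\]
\end{lemma}

\begin{proof}
View the cells as the vertices of a grid graph, and let $\nabla_eu$ be the difference of $u$ along an edge $e$. Two points in the same cell or in adjacent cells are within distance $2/m\le N^{-1/2}$. By Jensen's inequality and $m\le3\sqrt N$,
\begin{align}
\int_Q(g-u)^2&\le m^dN^{-1-d/2}\En_N(g)\le C\En_N(g)/N\enspace ,\nonumber\\
\sum_e(\nabla_eu)^2&\le m^{2d}N^{-1-d/2}\En_N(g)\le CN^{d/2-1}\En_N(g)\enspace .\label{eq:dirichlet}
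\end{align}

Consider a cubic block of $\ell^d$ vertices and a vertex $a$ in it. Choose a vertex $b$ of the block uniformly at random, and join $a$ to $b$ by a shortest grid path that stays within distance $1$ of the segment $[a,b]$. An edge at distance $k\ge1$ from $a$ is used only if $b$ lies in a cone with apex $a$ and aperture at most $C/k$. This cone contains at most $C\ell(\ell/k)^{d-1}$ vertices of the block. So an edge $e$ at distance $k\ge0$ is used with probability $q_e\le C(1+k)^{1-d}$, and there are at most $C(1+k)^{d-1}$ such edges. By the Cauchy--Schwarz inequality,
\[
\big(u(a)-\EE{u(b)}\big)^2\le\Big(\sum_eq_e|\nabla_eu|\Big)^2\le C\sum_{k=1}^{\ell}k^{1-d}\cdot\sum_{e\textrm{ in the block}}(\nabla_eu)^2\enspace .
\]
Since $\EE{u(b)}$ does not depend on $a$, the squared oscillation of $u$ on the block obeys the same bound, with a larger constant.

Each ball $B(x,r)$ is contained in a block with $\ell=\min\{m,\lceil2rm\rceil+2\}\le Cr\sqrt N$. A given edge belongs to this block only for $x$ in a set of measure at most $Cr^d$. Integrating over $x$ and using (\ref{eq:dirichlet}),
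\[
\int_Q\osc_u(x,r)^2\,dx\le C\,r^dN^{d/2-1}\En_N(g)\sum_{k=1}^{\ell}k^{1-d}\enspace .
\]
The last sum is at most $Cr\sqrt N$ for $d=1$, at most $C\ln(2N)$ for $d=2$, and at most $2$ for $d\ge3$.\qed
\end{proof}

Both remaining lower bounds place pockets in the box $P=\{x\in Q:x_1\ge\frac34,\ x_2\le\frac12\}$. For $j\ge2$, let $\cZ_j$ be the set of centres of the dyadic cubes of side $2^{-j}$ that tile $P$. Both functions equal $x_1$ outside $P$, so their values have density at least $1/2$ on $[0,1]$, and $\PP{\frac14\le M\le\frac12}\ge c$. The scale of Lemma~\ref{lemma:scale} is Lipschitz, so $\En_n(g)\le C\En_n(f)$.

\begin{proof}[Theorem \ref{theorem:two}]
The lower bound is in Lemma~\ref{lemma:full}. For the upper bound, note that $2^{-J}\ge n^{-1/2}$. By Lemma~\ref{lemma:smooth} with $N=n$, we can apply Lemma~\ref{lemma:lcb} with $\omega(r)=Cr^2(\ln n)^{d-1}\En_n(g)$. The bound follows from $\sum_j4^jr_j^2=\kappa^2\sum_j(J-j+1)\le C\ln^2n$.

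We now show that $\ln^3n$ is necessary for $d=2$, using pockets with the logarithmic profile of Moser \cite{Moser}. Let $n$ be large, and choose $j$ with $\ln n\le4^j<4\ln n$, so that $|\cZ_j|=4^j/8$ is comparable to $\ln n$. Put $\rho=n^{-1/4}$, $\Lambda=\ln(1+n^{1/8})$, and
\[
b(x)=\frac{\ln(1+\dist(x,\cZ_j)/\rho)}{\Lambda},\qquad f(x)=\min\{x_1,b(x)\}\enspace .
\]
We have $b<1$ only within distance $n^{-1/8}$ of $\cZ_j$. For $\lambda\le1$, the area of $\{b\le\lambda\}$ is $4|\cZ_j|\rho^2(e^{\Lambda\lambda}-1)^2$, whose derivative in $\lambda$ is at most $Cn^{-1/4}\ln^2n$. So $f(\theta)$ has density at most $2$. The function $f$ is Lipschitz, and integrating its gradient along segments gives
\[
\En_n(f)\le C\int_Q|\nabla f|^2\le C+\frac{C|\cZ_j|}{\Lambda^2}\int_0^1\frac{r\,dr}{(\rho+r)^2}\le C\enspace .
\]

Fix an algorithm, and fix $\theta_2,\dots,\theta_K$ with smallest risk in $[\frac14,\frac12]$. Let $\delta(x)$ be the expected regret at time $n$ when $\theta_1=x$, and write $T=T_1(n)$. It suffices to show that $\int_Q\delta\ge c\ln^3n$, so we may assume that $\int_Q\delta\le\ln^3n$. We use a change of measure as in \cite{LaiRobbins}.

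Let $z\in\cZ_j$. The ball $B(z,\rho)$ has area $4n^{-1/2}$, so it contains a point $y$ with $\delta(y)\le\sqrt n\ln^3n$. Since $f(y)\le(\ln2)/\Lambda\le1/8$, each pull of another arm costs at least $1/8$ under $y$. Hence $\mathbb{P}_y[T\le n/2]\le16\delta(y)/n\le n^{-1/4}$.

Now let $n^{-1/8}\le\|x-z\|<2^{-j-1}$. Then $f(x)=x_1\ge3/4$, so $\delta(x)\ge\mathbb{E}_x[T]/4$. Also $\|x-y\|\le2\|x-z\|$. By (\ref{eq:BH}) and Markov's inequality,
\[
\frac{2\,\mathbb{E}_x[T]}{n}+n^{-1/4}\ge\frac12\exp\left(-4L\|x-z\|^2\,\mathbb{E}_x[T]\right)\enspace .
\]
If $\mathbb{E}_x[T]\le n^{3/4}$, this gives $\mathbb{E}_x[T]\ge c\|x-z\|^{-2}\ln n$. Otherwise the same bound holds because $\|x-z\|^{-2}\le n^{1/4}$. The integral of $\delta$ over these $x$ is therefore at least
\[
c\ln n\int_{n^{-1/8}}^{2^{-j-1}}\frac{dr}{r}\ge c\ln^2n\enspace .
\]
These sets of points $x$ are disjoint for different $z\in\cZ_j$, and summing over $z$ gives $c\ln^3n$.\qed
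\end{proof}

\begin{proof}[Theorem \ref{theorem:three}]
\emph{Part 1.} The bound on $\Full_n$ is in Lemma~\ref{lemma:full}. Let $1\le N\le n$, $u=g^{(N)}$ and $Y=N^{d/2-1}\En_N(g)$. The oscillation of $u$ is at most $1$ and is nondecreasing in $r$. So by Lemma~\ref{lemma:smooth}, we can apply Lemma~\ref{lemma:lcb} with
\[
\omega(r)=C\left(\En_N(g)/N+\min\{1,Yr^d\}\right)\enspace .
\]
Put $s=Y^{2/d}\ln n$. Since $r_j^2\le C4^{-j}\ln n$ and $d>2$,
\[
\sum_{j=0}^J4^j\min\{1,Yr_j^d\}\le C\sum_{j\in\mathbb{Z}}4^j\min\{1,(s/4^j)^{d/2}\}\le Cs\enspace .
\]
Therefore
\[
\Bay_n\le C\left(1+\frac{n\,\En_N(g)}{N}+Y^{2/d}\ln n\right)=\widetilde O\left(nN^{-\alpha}+N^{1-2\alpha/d}\right)\enspace .
\]
For $N=n^{d/(d+\alpha(d-2))}$, both terms equal $n^\gamma$.

\emph{Part 2.} Let $\rho_j=2^{-jd/(d-2\alpha)}$ and $p_j=(2^j\rho_j)^d=\rho_j^{2\alpha}$. Choose $j_0\ge2$ such that $d\,2^d\sum_{j\ge j_0}p_j\le1/4$. In particular, $\rho_j\le2^{-j-1}$ for $j\ge j_0$. Define
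\[
b_j(x)=\min\{1,\dist(x,\cZ_j)/\rho_j\},\qquad f(x)=\min\Big\{x_1,\ \inf_{j\ge j_0}b_j(x)\Big\}\enspace .
\]
For $\lambda\le1$, the set $\{b_j<\lambda\}$ lies in $P$ and has volume $|P|(2\lambda)^dp_j$. So the pockets $\{b_j<1\}$ together cover at most a quarter of $P$. By the Borel--Cantelli lemma, almost every point lies in finitely many of them. Hence almost everywhere $f$ equals $x_1$ or some $b_j<1$, and $f(\theta)$ has density at most $1+d\,2^d\sum_jp_j\le2$.

To bound the energy, note that
\[
(f(x)-f(y))^2\le(x_1-y_1)^2+\sum_{j\ge j_0}(b_j(x)-b_j(y))^2\enspace .
\]
The function $b_j$ is $\rho_j^{-1}$-Lipschitz and equals $1$ outside a set of volume at most $2^dp_j$. Thus
\[
\En_n(f)\le C+C\sum_{j\ge j_0}\rho_j^{2\alpha}\min\{n,\rho_j^{-2}\}=O(n^{1-\alpha}\ln n)\enspace .
\]
Indeed, the terms with $\rho_j<n^{-1/2}$ form a geometric series with sum $O(n^{1-\alpha})$, and each of the $O(\ln n)$ other terms is at most $n^{1-\alpha}$.

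Finally, let $j$ be the largest integer with $4^j\le n^\gamma$. For large $n$ we have $j_0\le j\le J$, and
\[
np_j=n\,(4^j)^{-\alpha d/(d-2\alpha)}\ge n^{1-\gamma\alpha d/(d-2\alpha)}=n^\gamma\enspace .
\]
Let $\frac14\le\lambda\le\frac12$, and consider the dyadic cubes $A\in\cC_j$ that tile $P$. In each of them, $f\le1/8$ within distance $\rho_j/8$ of the centre, so $\int_A(\lambda-f)_+\ge cp_j|A|$. By Markov's inequality, at least half of these cubes have at least half of their volume outside all pockets, where $f=x_1\ge3/4$. For such cubes $\int_A(f-\lambda)_+\ge|A|/8$. It follows that
\[
n\,v_n(\lambda)\ge c\min\{4^j,np_j\}\ge c\,n^\gamma\enspace .
\]
Since $\PP{\frac14\le M\le\frac12}\ge c$, Theorem~\ref{theorem:all} gives $\Bay_n\ge c\,n^\gamma$.\qed
\end{proof}

\end{document}
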